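\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}
\newcommand{\Pmar}{\Pi_{\mathrm{Mar}}}
\newcommand{\one}{\mathbf{1}}

\title{Learning in Markov Games with Non-Stationary Adaptive Adversaries:\\ Policy Regret against a Hidden Repertoire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known polynomial bounds on policy regret in Markov games require a stationary opponent, and without stationarity the known lower bounds are exponential. We show that stationarity can be replaced by a bound on the opponent's \emph{repertoire}. The opponent has $L$ unknown response functions of memory $m$ and uses them in an arbitrary order. It may switch in every episode, and it never reveals which one is in use. For consistent responses and every fixed $L$, we obtain policy regret $\tilde O(m^{1/3}T^{2/3})$ with polynomial dependence on the size of the game. For $m\ge2$ and $L\ge3$ we prove a lower bound with the same exponents of $m$ and $T$. For history-dependent learners with $S$ states and $A$ actions, both bounds scale as $(SA)^{L/3+O(1)}$. Consistency can be relaxed at the same time: the regret stays polynomial when each response inspects boundedly many entries of the learner's policy, boundedly many steps ahead. We also obtain sublinear external regret, polynomial for fixed $L$, against an opponent who chooses adaptively among $L$ unknown and unrevealed Markov policies.
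\end{abstract}

\section{Introduction}

An agent that commits to a policy in a shared environment should expect the other agents to react. Policy regret \citep{ADT12} accounts for this by comparing the learner with the best fixed policy together with the reaction that policy would have provoked. Nguyen-Tang and Arora \citep{NA24} brought this benchmark to Markov games. They obtained $\sqrt T$ policy regret against opponents that have bounded memory, are \emph{stationary} (one response function is used in all episodes), and are \emph{consistent} (the response at a state depends only on what the learner's policies prescribe there).

Stationarity is a strong demand. A regulator or a platform meets counterparts of several kinds. It does not know the kinds in advance, cannot tell which one is present, and has no control over their order of arrival. The available evidence about this situation is negative. An opponent that merely alternates among $L$ Markov policies can force a sample complexity exponential in $L$ \citep{LWJ22,NA24}, and for this reason earlier work either assumes stationarity or has the opponent reveal its policy after every episode. These lower bounds, however, are polynomial when $L$ is fixed. To our knowledge, it was open whether a learner can compete with the best fixed policy, at polynomial cost, against an opponent that switches arbitrarily between just \emph{two} hidden policies. We show that it can, for every fixed $L$, and also when each of the $L$ behaviors reacts to the learner.

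\paragraph{Fundamental barriers.} Against $L\ge3$ consistent responses of memory $m\ge2$, every learner has policy regret at least of order $(m(HSA/32L)^{L-2})^{1/3}T^{2/3}$ for large $T$, up to logarithms and a factor $L$ (Theorem~\ref{thm:lower}). Here $H$ is the episode length. So the $\sqrt T$ rate of the stationary case is already lost with three responses.

\paragraph{Efficient algorithms.} We give three guarantees. Efficiency is meant statistically throughout.
\begin{itemize}
\item \textbf{Consistent responses.} The policy regret is $\tilde O(m^{1/3}T^{2/3})$, with a coefficient whose exponent of $A$ matches the lower bound up to an additive constant. The same holds for $S$ if the learner may use history-dependent policies (Theorem~\ref{thm:upper}). The number of switches does not appear.
\item \textbf{Adaptive order.} For $m=1$, the opponent may choose its next response after seeing all past play. This gives an external regret bound for the finite-class problem of \citep{LWJ22} without revealed policies (Theorem~\ref{thm:adaptive}).
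\item \textbf{Responses with foresight.} An opponent that plans ahead is generally not consistent. We allow each response to read $k$ unknown entries of the learner's policy, up to $d$ steps ahead. The regret remains polynomial for fixed $L,k,d$ (Theorem~\ref{thm:local}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
\textbf{Opponent (memory $m$)} & \textbf{Policy regret}\\ \hline\hline
One consistent response \citep{NA24} & $\tilde O(\sqrt T)$ as a function of $T$\\ \hline
$L\ge3$ consistent responses, $m\ge2$ & $\tilde\Omega\big(L^{-1}(HSA/32L)^{(L-2)/3}\,m^{1/3}T^{2/3}\big)$\\ \hline
$L$ consistent responses & $\tilde O\big((2HL)^{O(L)}B^{1/3}(\kappa SA)^{L/3+O(1)}\,m^{1/3}T^{2/3}\big)$\\ \hline
$L$ responses reading $k$ entries, $d$ steps ahead & $\tilde O\big((2HSABL)^{O(L^2k(d+1))}\,m^{1/3}T^{2/3}\big)$\\ \hline
\end{tabular}
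\caption{Bounds for large $T$. The last three rows are proved here. The opponent has $B$ actions, $\kappa=1$ for history-dependent learners, and $\kappa=S$ for Markov learners.}
\end{table}

\section{Related work}

\paragraph{Learning in Markov games.} The results of \citep{NA24} have been extended to function approximation \citep{NA25} and partial observability \citep{A26}, under eluder-type conditions on a time-invariant response. For external regret, Liu, Wang and Jin \citep{LWJ22} handle a finite unknown class of opponent policies when each policy is revealed after use. They also show that $H$ unrevealed policies can force exponential regret. Against arbitrary unrevealed opponents, polynomial guarantees are known for weaker benchmarks such as the Nash value and its empirical refinement \citep{TWYS21,LLZR26,LLRZ26}. Work on adversarial transitions allows arbitrary changes \citep{WJSZ26}, where exponential dependence on $H$ is unavoidable, or confines the changes to a few steps of the episode \citep{SLM26}. Our responses may differ from one another at every step.

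\paragraph{Hidden types.} Balcan et al.\ \citep{BBHP15} study one-shot Stackelberg games against an adversarial sequence of \emph{known} follower types. If our responses are consistent, $m=1$, and the order is i.i.d., the learner faces a latent MDP. Kwon et al.\ proved an $\Omega((SA/L)^L)$ lower bound for that model \citep{KECM21}, and later an upper bound that is polynomial for fixed $L$ \citep{KMCE24}. The latter is the closest work in technique. From it we take the ideas of splicing policies at a few checkpoints and removing hidden components one at a time. Its algorithm estimates one fixed mixture over successive phases, which is not possible when the opponent controls the order. Our argument uses $L$ checkpoints instead of $2L-1$, chooses tests for a whole distribution of candidate models at once, and covers responses that do not induce an MDP.

\paragraph{Online learning tools.} We convert our structural inequality into regret bounds by exploration by optimization \citep{LS20,FRSS22}, in the form developed for environments with a fixed part and an adversarial part \citep{LWZ25,CR25}. That conversion is known in substance, and we include a short proof. We also use barycentric spanners and random test times within blocks \citep{AK08}, and a leave-one-out argument from sample compression \citep{LW86}.

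\section{Problem setup}

\paragraph{Markov games.} The game has $S$ states, $A$ learner actions, $B$ opponent actions, horizon $H$ and a fixed initial state. The rewards $r_h(s,a,b)\in[0,1]$ are known and the transitions $P_h(s'\mid s,a,b)$ are unknown. The learner observes states and both players' actions.

A \emph{node} is a pair $x=(h,s)$ with $h\in[H+1]$, and $h$ is its \emph{layer}. The initial node is the \emph{root}. An \emph{edge} $(x,a,o)$ consists of a node $x=(h,s)$, an action $a$ and an \emph{outcome} $o=(b,s')$, and it leads to $(h+1,s')$. A \emph{history} is a path from the root. A \emph{trajectory} $\tau=e_1\cdots e_H$ is a history of full length. We write $x_1,\dots,x_{H+1}$ for its nodes and $\tau[i,j]$ for its subpath from $x_i$ to $x_j$.

\paragraph{Policies.} A policy assigns an action to each history. Let $\Pall$ be the set of all policies and $\Pmar$ the set of Markov policies, whose action depends only on the current node. The algorithms of \citep{NA24} use $\Pmar$. We treat both $\Pi=\Pall$ and $\Pi=\Pmar$, setting $\kappa=1$ and $\kappa=S$ respectively. In episode $t$ the learner commits to a policy $\pi^t\in\Pi$, possibly drawn at random.

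\paragraph{Adaptive adversaries.} A \emph{response} of memory $m\ge1$ is a map $f$ from $m$ learner policies to a strategy of the opponent.

\begin{defn}[Consistent responses]
A response is consistent if there are distributions $g_h(\cdot\mid s,a^1,\dots,a^m)$ such that, at each history $\sigma$ ending in $(h,s)$, the strategy $f(\pi^1,\dots,\pi^m)$ draws its action from $g_h(\cdot\mid s,\pi^1(\sigma),\dots,\pi^m(\sigma))$.
\end{defn}

On $\Pmar$ this is the definition of \citep{NA24}. A fixed Markov policy of the opponent is the special case in which $g$ ignores the actions.

\begin{defn}[Repertoire]
An adversary with a repertoire of size $L$ consists of responses $f^1,\dots,f^L$, also called types, and a sequence $l_1,\dots,l_T\in[L]$ fixed in advance. In episode $t$ it plays $f^{l_t}(\pi^{t-m+1},\dots,\pi^t)$, where $\pi^j:=\pi^1$ for $j<1$.
\end{defn}

Stationary adversaries are the case $L=1$. The learner knows $T$ and upper bounds on $L$ and $m$. It is never shown the responses or the indices $l_t$. Let $V(\pi,\mu)$ be the learner's expected return against strategy $\mu$, and let $V_l(\pi)=V(\pi,f^l(\pi,\dots,\pi))$. The policy regret is
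\[
\PR(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\Big(V_{l_t}(\pi)-V\big(\pi^t,f^{l_t}(\pi^{t-m+1},\dots,\pi^t)\big)\Big).
\]

\paragraph{Additional notation.} We write $\hel^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. The symbol $\circ$ is the coordinatewise product, and $c$ denotes positive absolute constants.

\section{Fundamental barriers for learning against a repertoire}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $L\ge3$, $m\ge2$, $S\ge8$, $A\ge2$ and $H\ge4L\log_2S$. There is a Markov game with $B=2$, which the learner may know, with the following property. For either policy class, every $T$ and every learner, some adversary with a repertoire of $L$ consistent responses of memory $m$ forces
\[
\E\,\PR(T)\ \ge\ \frac{c}{L\log^{3/2}(2T)}\,\min\Big\{T,\ \Big(\frac{HSA}{32L}\Big)^{(L-2)/3}m^{1/3}T^{2/3}\Big\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, combines three mechanisms. We use $L-2$ types to hide a combination lock as in \citep{KECM21}, with the waiting state of \citep{DMKV21} adding a factor of $H/L$ per stage. The other two types shift the reward of every policy along the multi-scale random walk of \citep{DDKP14}. Finally, all types use their memory to punish a change of route.

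\section{Efficient algorithms for learning against a repertoire}\label{sec:upper}

\subsection{Consistent responses}

Once the learner has held a policy for $m$ episodes, a consistent type $l$ acts as an MDP with kernel
\[
p_l\big((b,s')\mid(h,s),a\big)=g^l_h(b\mid s,a,\dots,a)\,P_h(s'\mid s,a,b).
\]
For a path $\sigma$, let $p_l(\sigma)$ be the product of these probabilities over its edges. A \emph{mixture} $M$ consists of $L$ such kernels and a probability vector $w$ on $[L]$. We write $M(\sigma)=\sum_lw_lp_l(\sigma)$ for a history $\sigma$. The laws of the trajectory under policy $\pi$ are denoted $p_l^\pi$ and $M^\pi$.

A randomly placed test within a block of episodes gives one sample from a mixture, with weights that the opponent may change in the next block. The learner therefore has to learn from each sample while it is still uncertain about all the kernels. The following inequality makes this possible.

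\begin{proposition}[Splicing inequality]\label{prop:splice}
Let $D=\big(cH^4L^4SA\log^2(2S)\big)^L\kappa^{L-1}$, with $c$ large enough. For every finitely supported distribution $\nu$ over pairs of a mixture and a policy in $\Pi$, there is a distribution $\rho$ on $\Pi$ such that
\[
\big(\E\,\|M^\pi-M'^\pi\|_1\big)^2\ \le\ D\cdot\E\,\hel^2\big(M^\psi,M'^\psi\big),
\]
where $(M,\pi)\sim\nu$, $(M',\pi')\sim\nu$ and $\psi\sim\rho$ are independent.
\end{proposition}

On the left, $\pi$ may be tailored to $M$. On the right, $\psi$ is independent of both models. It is made by splicing at most $L$ policy segments, each followed by at most one guessed action.

The proof compares $M$ and $M'$ with a third sample $\bar M$. Along a trajectory, we repeatedly exchange one route for another that is equivalent under $\bar M$. If the exchange moves every type of $M$ in the same direction, it is visible in the total probability. Otherwise it splits into two parts, each of which cancels one type of $M$ and keeps all weights nonnegative. This can happen at most $L$ times, however long the episode is.

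\paragraph{Algorithm.} Let $\Phi$ be the set of mixtures whose weights and kernel entries are multiples of $1/(HSBLT^2)$. Then
\[
\log|\Phi|\le\Lambda:=2LHS^2AB\log(2HSBLT^2).
\]
For $\phi\in\Phi$, let $p_{\phi,l}$ and $V_{\phi,l}$ be its $l$th kernel and value function, and let $\pi_\phi\in\Pi$ be optimal for the mixture $\phi$. The learner maintains a distribution $q$ on $\Phi$. A \emph{move} is a triple $(\pi,\psi,Q)$ consisting of a policy to exploit, a policy to test, and a rule assigning to each trajectory $\tau$ a fully supported distribution $Q(\cdot\mid\tau)$ on $\Phi$. Given $q$ and $\eta>0$, the learner uses a finitely supported distribution over moves such that, for all $\phi\in\Phi$ and $l\in[L]$,
\begin{equation}\label{eq:exo}
\E_{(\pi,\psi,Q)}\left[\frac\eta H\big(V_{\phi,l}(\pi_\phi)-V_{\phi,l}(\pi)\big)+\sum_\tau p^\psi_{\phi,l}(\tau)\sqrt{\frac{q(\phi)}{Q(\phi\mid\tau)}}\right]\le1+9\eta^2D.
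\end{equation}
Lemma~\ref{lem:feasible} derives the existence of such a distribution from Proposition~\ref{prop:splice}.

\begin{algorithm}[h]
\caption{Blocked exploration by optimization}\label{alg}
\begin{algorithmic}[1]
\State Set $\ell=\lceil(m^2T/(D\Lambda))^{1/3}\rceil$, $n=\lfloor T/(m-1+\ell)\rfloor$, $\eta=\sqrt{\Lambda/(Dn)}$, and $q$ uniform on $\Phi$.
\For{each of $n$ consecutive blocks of $m-1+\ell$ episodes}
\State Draw a move $(\pi,\psi,Q)$ from a distribution satisfying \eqref{eq:exo}.
\State Draw $t$ uniformly from the last $\ell$ episodes of the block.
\State Play $\psi$ in episodes $t-m+1,\dots,t$, and play $\pi$ in the rest of the block.
\State Set $q\leftarrow Q(\cdot\mid\tau)$, where $\tau$ is the trajectory of episode $t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The learner plays arbitrarily in any leftover episodes, and also when $T<8mD\Lambda$.

\paragraph{Theoretical guarantee.}

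\begin{theorem}\label{thm:upper}
For either policy class, in every Markov game and against every adversary with a repertoire of $L$ consistent responses of memory $m$, Algorithm~\ref{alg} satisfies
\[
\E\,\PR(T)\le cH\,(mD\Lambda)^{1/3}\,T^{2/3}.
\]
\end{theorem}

Since $\log^{2L}(2S)\le2S(2L)!$, the logarithms inside $D$ add only a constant to the exponent of $S$. Hence, for $\Pi=\Pall$ and large $T$ in the range of Theorem~\ref{thm:lower}, the minimax policy regret is $(SA)^{L/3+O(1)}m^{1/3}T^{2/3}$, up to logarithms and factors $(HL)^{O(L)}B^{1/3}$. For $\Pi=\Pmar$ the exponents of $A$, $m$ and $T$ are the same, and the exponent of $S$ lies between $L/3-O(1)$ and $2L/3+O(1)$.

When $m=1$, the order need not be fixed in advance.

\begin{theorem}\label{thm:adaptive}
Let the $L$ responses be consistent with $m=1$, and let $l_t$ depend arbitrarily on episodes $1,\dots,t-1$. For either policy class there is a learner with
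\[
\E\max_{\pi\in\Pi}\sum_{t=1}^T\big(V_{l_t}(\pi)-V_{l_t}(\pi^t)\big)\le cH(D\Lambda)^{1/3}T^{2/3}.
\]
\end{theorem}

If the types are fixed Markov policies and $\Pi=\Pall$, the left side is the expected external regret of \citep{LWJ22} against all history-dependent policies.

\subsection{Responses with bounded foresight}

In this subsection $\Pi=\Pmar$, so a policy is a table with one entry per node.

\begin{defn}[Local responses]
A response $f$ is $(k,d)$-local if $f(\pi,\dots,\pi)$ is Markov and its action distribution at each node $(h,s)$ is computed by a deterministic decision tree that reads at most $k$ entries of $\pi$. The first entry read is $(h,s)$ itself, and all entries read lie in layers $h,\dots,h+d$.
\end{defn}

The learner knows $k$ and $d$. The trees are unknown and may differ across nodes and types. Consistent responses are $(1,0)$-local. For another example, suppose each pair $(s,a)$ has at most $\Gamma$ possible successor states at each step. An opponent with private rewards who plans $d$ steps ahead against the announced policy, by exact or quantal best response, is $(k,d)$-local with $k=1+\Gamma+\dots+\Gamma^d$. Such an opponent reacts to choices at states that the trajectory never visits, so even a single type need not induce an MDP.

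\begin{theorem}\label{thm:local}
Against every adversary with a repertoire of $L$ responses of memory $m$ that are $(k,d)$-local, Algorithm~\ref{alg} with $\Phi,D,\Lambda$ as in Appendix~\ref{app:local} satisfies
\[
\E\,\PR(T)\le(2HSABL)^{cL^2k(d+1)}\,\big(m\log(2T)\big)^{1/3}\,T^{2/3}.
\]
\end{theorem}

Some limit on $k$ is needed even for $L=1$, by Theorem~3 of \citep{NA24}.

\section{Discussion}

For the opponents studied here, the cost of non-stationarity is governed by how many behaviors the opponent has, however often it changes between them. Several questions remain open. First, for $m=1$ we do not know whether $\sqrt T$ regret is possible with a coefficient that is polynomial for every fixed $L$, since Theorem~\ref{thm:lower} needs $m\ge2$. Second, we determine the exponent of $H$, and that of $S$ for Markov learners, only up to a constant factor. We make no claim that the exponent in Theorem~\ref{thm:local} is tight, or that its limit on foresight is necessary. Third, the learner needs upper bounds on $L$ and $m$. Fourth, solving \eqref{eq:exo} is computationally inefficient. Computational hardness is known even when the game and a small set of opponent policies are given \citep{LWJ22}.

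\appendix

\section{Missing proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The game.} Let $n=L-2$, $\ell=\lfloor H/n\rfloor$ and $\delta=\lfloor\log_2(S/4)\rfloor$. The states are \emph{wait}, \emph{done}, \emph{sink} and the vertices of a complete binary tree of depth $\delta$, at most $S$ in all. The opponent's actions are \emph{go} and \emph{stop}. Stop leads to the absorbing sink.

While the opponent plays go, the episode runs deterministically through $n$ stages of $\ell$ steps. A stage starts in wait. The learner chooses at which of the first $\ell-\delta-2$ steps to enter the tree, with entry forced at the last of them. It then steers to a leaf and takes one action there. The triple (step, leaf, action) is its \emph{guess} for the stage. The state is then done until the next stage starts, or until the episode ends. The only nonzero reward is $1$, earned when the opponent answers the last guess with go.

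The assumption on $H$ gives $\ell\ge2(\delta+2)$ and $\ell\ge H/(2n)$. So the number of guesses per stage is
\[
G=(\ell-\delta-2)2^\delta A\ge\max\{12,\ HSA/(32L)\}.
\]
Let $N=G^n$, and let $\chi=(\chi_1,\dots,\chi_n)$ be a uniformly random secret sequence of guesses.

\paragraph{The types.} Every type plays stop in the sink, and wherever the last $m$ policies do not all prescribe the same action. In all other cases it plays go, except possibly in answer to a guess, where the rules are as follows.
\begin{itemize}
\item The \emph{special} type passes guess $i<n$ if and only if it is right. It passes the last guess with probability $\frac12+n\epsilon$ if that guess is right, and $\frac12$ otherwise.
\item \emph{Decoy} $j\in[n-1]$ passes all guesses $i<j$. It passes guess $j$ if and only if it is wrong, and a guess $j<i<n$ if and only if it is right. It passes the last guess with probability $\frac12$.
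\item Two \emph{background} types pass all guesses $i<n$. The first always passes the last guess and the second never does.
\end{itemize}
These are $L$ consistent responses. Set $\lambda=\lfloor\log_2T\rfloor+1$ and
\[
\epsilon=\frac{\min\{1,(mN/T)^{1/3}\}}{100L\lambda^{3/2}},
\]
so that $n\epsilon\le\frac12$.

\paragraph{The order.} Let $t^-$ be $t$ minus the largest power of two dividing $t$. Let $W_0=\frac12$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of standard deviation $1/(20\lambda)$. Each $W_t-\frac12$ is a sum of at most $\lambda$ increments. So the event $\mathcal G$ that $W_t\in[\frac14,\frac34]$ for all $t\le T$ fails with probability at most $2Te^{-12.5\lambda}\le\frac14$. Also, each integer lies in at most $\lambda$ of the intervals $(t^-,t]$, one for each power of two.

Given $W$, draw the types independently. The special type and each decoy have probability $1/(2n)$. The background types have probabilities $W_t/2$ and $(1-W_t)/2$, with $W_t$ clipped to $[0,1]$. It suffices to bound the regret on average over this random adversary.

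\paragraph{What the learner sees.} The \emph{route} of a policy is its sequence of actions, up to and including the last guess, when the opponent always plays go. Call episode $t$ \emph{clean} if $\pi^{t-m+1},\dots,\pi^t$ have the same route. Episode $1$ is clean. Let $X_t$ be the sequence of guesses of the latest clean episode up to $t$, and let $X_0$ be a dummy value.

Fix any guesses and any $i<n$. Among the special type and decoys $1,\dots,i$, exactly one passes the first $i$ guesses. It is the decoy of the last wrong guess, or the special type if none is wrong. Hence in a clean episode the game stops at each guess $i<n$ with probability $1/(2n)$. On $\mathcal G$, the reward is $1$ with probability
\[
\frac{Y_t}2+\frac1{4n},\qquad\text{where }Y_t=W_t+\epsilon\one\{X_t=\chi\}.
\]
In an unclean episode, the game stops at the latest where the routes first diverge. The reward is $0$, and the law of the trajectory does not depend on $\chi$ or $W$.

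Let $U$ be the number of unclean episodes, and compare the learner with a Markov policy that guesses $\chi$. Given $W$, $\chi$ and the past, every episode has nonnegative expected regret. On $\mathcal G$ these expectations sum to at least
\begin{equation}\label{eq:loss}
\tfrac\epsilon2\,\#\{t:X_t\ne\chi\}+\tfrac18U.
\end{equation}
This is at least $\epsilon T/8$ outside the event $\mathcal E_\chi=\{U\le\epsilon T,\ \#\{t:X_t=\chi\}>T/2\}$.

\paragraph{The information bound.} Consider the process in which each trajectory is generated from $Y_t$ and fresh randomness by the rules just derived, with probabilities clipped when necessary. On $\mathcal G$ it has the same law as the real process. Freeze $X_t$ as soon as more than $\epsilon T$ episodes have been unclean. This does not affect $\mathcal E_\chi$.

Two consecutive clean episodes with different routes are separated by at least $m-1$ unclean ones. So $X$ now changes value at most $Z=1+2\epsilon T/m$ times. Let $\mathbb P_\chi$ be the law of this process, and let $\mathbb P_0$ be its law when $Y_t=W_t$. We have
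\[
Y_t-Y_{t^-}=\xi_t+\epsilon\big(\one\{X_t=\chi\}-\one\{X_{t^-}=\chi\}\big).
\]
There are at most $\lambda Z$ times $t$ with $X_t\ne X_{t^-}$, and each affects at most two values of $\chi$. The chain rule therefore gives
\[
\sum_\chi\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)\le\frac{\epsilon^2(20\lambda)^2}{2}\cdot2\lambda Z=400\lambda^3\epsilon^2Z.
\]
The events $\mathcal E_\chi$ are disjoint. By the inequalities of Pinsker and Jensen and the choice of $\epsilon$,
\[
\frac1N\sum_\chi\mathbb P_\chi(\mathcal E_\chi)\le\frac1N+\sqrt{\frac{200\lambda^3\epsilon^2}{N}+\frac{400\lambda^3\epsilon^3T}{mN}}\le\frac14.
\]
Thus $\mathcal G\setminus\mathcal E_\chi$ has probability at least $\frac12$, and \eqref{eq:loss} gives $\E\,\PR(T)\ge\epsilon T/16$. \qed

\section{Missing proofs for Section~\ref{sec:upper}}

\subsection{Support lemmas}

\paragraph{Spanners.} A \emph{spanner} of a finite set $\mathcal V\subset\R^L$ is a basis of its span, chosen from $\mathcal V$, of maximal volume. By Cramer's rule, every vector of $\mathcal V$ has coefficients in $[-1,1]$ in this basis.

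Suppose each object $u$ comes with finite sets $\mathcal V_0(u),\dots,\mathcal V_J(u)\subset\R^L$. Given a list $u_1,\dots,u_K$, fix a spanner of $\bigcup_i\mathcal V_\iota(u_i)$ for each $\iota$. The list \emph{covers} $u$ if, for each $\iota$, every vector of $\mathcal V_\iota(u)$ is a combination of that spanner with coefficients in $[-1,1]$.

\begin{lemma}\label{lem:cover}
If $u_1,\dots,u_K,u$ are i.i.d., the list $u_1,\dots,u_K$ fails to cover $u$ with probability at most $L(J+1)/(K+1)$.
\end{lemma}
\begin{proof}
Call one of the $K+1$ objects essential if deleting it changes, for some $\iota$, the span or the maximal volume of the union. Fix a spanner of each of the $J+1$ full unions. At most $L(J+1)$ objects are needed to supply their vectors, and no other object is essential. By symmetry, $u$ is essential with probability at most $L(J+1)/(K+1)$. If it is not, every spanner for the first $K$ objects is a spanner for all $K+1$, and so $u$ is covered.
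\end{proof}

\paragraph{Removing types one at a time.} The next lemma is purely algebraic. Fix probability vectors $w,\bar w$ on $[L]$ and a set of symbols, each carrying two vectors $p,\bar p\in\R_+^L$. A \emph{word} is a string of symbols, and its two vectors are the coordinatewise products of those of its symbols. The empty word carries all-ones vectors. Extend $p$ and $\bar p$ linearly to formal combinations $U=\sum_E\alpha_EE$ of words, and multiply combinations by concatenation. Define
\[
\Delta(U)=\langle w,p(U)\rangle-\langle\bar w,\bar p(U)\rangle,\qquad |U|=\sum_E|\alpha_E|E,\qquad \|U\|=\sum_E|\alpha_E|\,|\Delta(E)|.
\]

\begin{lemma}\label{lem:peel}
Let $e_1,\dots,e_H$ be symbols. For $1\le i\le j\le H+1$, let $R_{ij}$ be combinations with $\bar p(R_{ij})=\bar p(e_i\cdots e_{j-1})$ and $p(R_{ii})=\one$. Put $\tau_j=e_j\cdots e_H$, let $\omega_j$ be the largest entry of $p(\tau_j)$ and $\bar p(\tau_j)$, and for $i<j$ let $N_{ij}=|R_{i,j-1}|\,e_{j-1}+|R_{ij}|$. Then
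\[
|\Delta(\tau_1)|\le\sum_{r=1}^L2^r\sum_{1=i_0<i_1<\dots<i_r\le H+1}\|N_{i_0i_1}\cdots N_{i_{r-1}i_r}\|\;\omega_{i_r}.
\]
\end{lemma}
\begin{proof}
We prove the following by induction on $n$. Suppose $i\le H$, the vectors $v=w\circ p(U)$ and $\bar v=\bar w\circ\bar p(U)$ are nonnegative, and $v$ has at most $n$ nonzero entries. Then
\begin{equation}\label{eq:ind}
|\Delta(U\tau_i)|\le\sum_{r=0}^n2^r\sum_{i=i_0<\dots<i_r\le H+1}\big\|\,|U|\,N_{i_0i_1}\cdots N_{i_{r-1}i_r}\big\|\;\omega_{i_r}.
\end{equation}
The lemma is the case of the empty word with $i=1$ and $n=L$, where the term $r=0$ vanishes.

If $n=0$, then $|\Delta(U\tau_i)|=\langle\bar v,\bar p(\tau_i)\rangle\le\omega_i\|\bar v\|_1=\omega_i|\Delta(U)|$, as required.

Let $n\ge1$ and put $Z_j=R_{i,j-1}e_{j-1}-R_{ij}$, so that $\bar p(Z_j)=0$. Telescoping gives
\[
\Delta(U\tau_i)=\Delta(UR_{iH}e_H)+\sum_{j=i+1}^H\Delta(UZ_j\tau_j).
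\]
The first summand is bounded by the term of \eqref{eq:ind} with $i_1=H+1$. We bound the $j$th summand by the terms with $i_1=j$.

Sorting coefficients by sign, write $Z_j=X-Y$, where $X$ and $Y$ have nonnegative coefficients and $X+Y=N_{ij}$. Then $\bar p(X)=\bar p(Y)$. The vectors $v_X=v\circ p(X)$ and $v_Y=v\circ p(Y)$ are nonnegative, and $\Delta(UZ_j\tau_j)=\langle v_X-v_Y,p(\tau_j)\rangle$.

\emph{Case 1: $v_X\ge v_Y$ or $v_X\le v_Y$ coordinatewise.} Then
\[
|\Delta(UZ_j\tau_j)|\le\omega_j\|v_X-v_Y\|_1=\omega_j|\Delta(UZ_j)|\le\omega_j\big\|\,|U|\,N_{ij}\big\|.
\]

\emph{Case 2: neither holds.} Let $t$ be the largest number with $v_X\ge tv_Y$, and $t'$ the largest with $v_Y\ge t'v_X$. Both lie in $[0,1)$. Put $U_1=U(X-tY)$ and $U_2=U(Y-t'X)$. Comparing the coefficients of $X$ and $Y$ shows that
\[
UZ_j=\frac{1-t'}{1-tt'}\,U_1-\frac{1-t}{1-tt'}\,U_2,
\]
and both fractions lie in $[0,1]$. The vector $w\circ p(U_1)=v_X-tv_Y$ is nonnegative. It vanishes outside the support of $v$ and, by the maximality of $t$, at some coordinate inside it. Also $\bar w\circ\bar p(U_1)=(1-t)\,\bar v\circ\bar p(X)\ge0$. So the induction hypothesis with $n-1$ applies to $U_1$ at position $j$, and likewise to $U_2$. Both $|U_1|$ and $|U_2|$ are at most $|U|N_{ij}$ coefficientwise. The sum of the two resulting bounds is therefore at most the sum of the terms of \eqref{eq:ind} with $i_1=j$.
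\end{proof}

\subsection{Proof of Proposition~\ref{prop:splice}}\label{app:splice}

Let $J=\lceil\log_2S\rceil$ and $K=2H^2L(J+1)$. A \emph{plan} at a node $x$ is a policy for the game started at $x$, required to be Markov if $\Pi=\Pmar$. The continuation of a policy after a history ending at $x$ is a plan at $x$. For a plan $u$ at $x$, let $u[y]$ be the set of paths from $x$ to $y$ that follow $u$.

A \emph{pool system} assigns a list of $K$ plans at $x$, called a pool, to each pair $(x,y)$ with $y$ in a later layer than $x$. In Steps 1--3 we fix a pool system, a policy $\pi\in\Pi$, and mixtures $M=(w,p)$ and $\bar M=(\bar w,\bar p)$. For a set $I$ of paths, $p(I)$ is the vector $(\sum_{\sigma\in I}p_l(\sigma))_{l\in[L]}$, and similarly for $\bar p(I)$.

\paragraph{Step 1: surrogate routes.} The \emph{mass} of $I$ is $\|\bar p(I)\|_1/L$. For a pair $(x,y)$, a plan $u$ at $x$ and $0\le\iota\le J$, let
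\[
\mathcal V_\iota(u)=\{\bar p(I): I\subseteq u[y],\ \mathrm{mass}(I)\le2^{-\iota}\}.
\]
This defines spanners and covering for the pool of $(x,y)$. For each spanner vector, fix a set $I$ and a pool plan that realize it, and call $I$ a \emph{probe}. The pair $(x,y)$ has at most $L(J+1)$ probes, which we number and treat as distinct symbols. The pair $(x,x)$ has a single probe, consisting of the empty path.

Suppose the pool of $(x,y)$ covers $u$. Let $\iota\le J$ be the largest index with $\mathrm{mass}(u[y])\le2^{-\iota}$. For $\sigma\in u[y]$, expand $\bar p(\sigma)=\sum_I\alpha_I(\sigma)\bar p(I)$ in the $\iota$th spanner, and define the formal combination
\[
R(u,\sigma)=\sum_I\alpha_I(\sigma)\,I.
\]
If the pool does not cover $u$, set $R(u,\sigma)=0$. If $\sigma$ is empty, let $R(u,\sigma)$ be the probe of $(x,x)$.

The coefficients are linear in $\bar p(\sigma)$, and every subset of $u[y]$ has mass at most $2^{-\iota}$. Applying the covering property to the sets where $\alpha_I$ is positive and where it is negative gives
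\begin{equation}\label{eq:sum1}
\sum_{\sigma\in u[y]}|\alpha_I(\sigma)|\le2.
\end{equation}
The spanner has at most $L$ probes, each with $\bar p_l(I)\le L2^{-\iota}$. Moreover $2^{-\iota}\le2\,\mathrm{mass}(u[y])+1/S$, and the masses of $u[y]$ sum to $1$ over a layer. So for every $l$ and every layer not before that of $x$,
\begin{equation}\label{eq:sum2}
\sum_{y\text{ in the layer}}\ \sum_{\sigma\in u[y]}\bar p_l\big(|R(u,\sigma)|\big)\le6L^2.
\end{equation}

\paragraph{Step 2: from trajectories to short words.} For a trajectory $\tau$ that follows $\pi$, let $u_i$ be the continuation of $\pi$ after $\tau[1,i]$, and let $R_{ij}=R(u_i,\tau[i,j])$. Call $\tau$ \emph{covered} if the pool of $(x_i,x_j)$ covers $u_i$ for all $i<j$. Lemma~\ref{lem:peel} applies to every covered $\tau$, with edges and probes as symbols.

The words on its right side consist of $r\le L$ \emph{pieces}. A piece is a probe, or a probe followed by one edge. Such a word $E$ determines $r$ and the cut points $i_1,\dots,i_r$. It also denotes a set of histories, and $\Delta(E)=M(E)-\bar M(E)$. Summing the lemma over trajectories gives
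\begin{equation}\label{eq:words}
\sum_{\tau\text{ covered}}|M(\tau)-\bar M(\tau)|\le\sum_E\beta(E)\,|M(E)-\bar M(E)|.
\end{equation}
Here $\beta(E)$ is the sum, over all $\tau$ following $\pi$, of $2^r\omega_{i_r}$ times the coefficient of $E$ in $N_{i_0i_1}\cdots N_{i_{r-1}i_r}$.

We bound $\beta$ by summing over the segments of $\tau$ from last to first. Given $\tau[1,i_r]$, the sum of $\omega_{i_r}$ over all continuations is at most $2L$, since each of the $2L$ kernels defines a distribution on them. Given the part of $\tau$ before a segment, the coefficients of the corresponding piece of $E$ sum to at most $2$, by \eqref{eq:sum1}. Hence
\[
\beta(E)\le C_\infty:=2L\cdot4^L.
\]
In the same way, for fixed $l$ and a fixed prefix $\tau[1,i]$, \eqref{eq:sum2} shows that $\bar p_l(N_{ij})$ sums to at most $12L^2$ over the segments $\tau[i,j]$. For the part that ends in an edge, we first sum over the outcome of that edge. There are at most $H^r$ choices of cut points, so averaging over $l\sim\bar w$ gives
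\[
\sum_E\beta(E)\bar M(E)\le2L\sum_{r=1}^L(24HL^2)^r\le C_1:=4L(24HL^2)^L.
\]
Let $\zeta^2=C_\infty C_1\sum_E\big(\sqrt{M(E)}-\sqrt{\bar M(E)}\big)^2$. We use $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ and the Cauchy--Schwarz inequality. They bound the right side of \eqref{eq:words} by $2\zeta+\zeta^2$. The left side is also at most $2$, so it is at most $3\zeta$.

\paragraph{Step 3: from words to tests.} A \emph{test} is a list of at most $L$ instructions. Each instruction consists of a target node $y$, a slot in $[K]$ and an optional action. Starting at the root, the test executes its instructions in order. From the current node $x$, it follows the plan in that slot of the pool of $(x,y)$ until the layer of $y$, and then takes the optional action. If $y=x$ there is no plan to follow. The test plays a default action after its last instruction, or once it misses a target or meets an impossible instruction. This defines a policy in $\Pall$.

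For $\Pi=\Pmar$, a test also names the starting state of every instruction after the first. All its plans are then fixed in advance. They are Markov and are used on disjoint layers, so together with the optional actions they define a Markov policy. In both cases the tests depend only on the pool system, and their number is at most
\[
N_{\rm test}=L\big((H+1)SK(A+1)\big)^L\kappa^{L-1}.
\]

Assign to each word $E$ the test given by its targets, the slots of the plans that realize its probes, its actions and, in the Markov case, its starting states. All histories in $E$ follow this test $\psi$. So $M(E)$ is the probability under $M^\psi$ that the trajectory begins with a history in $E$, and likewise for $\bar M$.

Two distinct words with the same test and the same probe numbers differ in the outcome of an edge, so their events are disjoint. There are at most $(L(J+1))^L$ sequences of probe numbers for each test. By data processing,
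\[
\sum_E\Big(\sqrt{M(E)}-\sqrt{\bar M(E)}\Big)^2\le(L(J+1))^L\sum_{\psi}\hel^2(M^\psi,\bar M^\psi).
\]
Let $D_0=9C_\infty C_1(L(J+1))^LN_{\rm test}$. With $\psi$ a uniformly random test, Step 2 now gives
\begin{equation}\label{eq:covered}
\sum_{\tau\text{ covered}}|M(\tau)-\bar M(\tau)|\le\sqrt{D_0\,\E_\psi\hel^2(M^\psi,\bar M^\psi)}.
\end{equation}
The set of covered trajectories depends on $\pi$, $\bar M$ and the pools, but not on $M$.

\paragraph{Step 4: choosing the pools.} Let $\Theta=\E\|M^\pi-M'^\pi\|_1$, which we may assume is positive. Define a probability measure $\mu$ on tuples $(M,M',\pi,\tau)$ by weighting the law of $(M,M',\pi)$ with $|M^\pi(\tau)-M'^\pi(\tau)|/\Theta$. For each pair $(x,y)$, consider the law under $\mu$ of the continuation of $\pi$ at $x$, given that $\tau$ visits $x$ and $y$. Fill the pool of $(x,y)$ with $K$ independent draws from this law, or arbitrarily if the condition has probability zero. Let $\rho$ be the law of a uniformly random test of this random pool system.

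Fix any $\bar M$, and draw a tuple from $\mu$ independently of the pools. Given $(x_i,x_j)$, the continuation $u_i$ and the plans in that pool are i.i.d. Apply Lemma~\ref{lem:cover} and a union bound over at most $H^2$ pairs $i<j$. It follows that $\tau$ is covered with probability at least $\frac12$.

Now let $\bar M$ be a third independent mixture drawn from $\nu$. Then
\[
\frac\Theta2\le\E\sum_{\tau\text{ covered}}|M(\tau)-M'(\tau)|\le\E\sum_{\tau\text{ covered}}\big(|M(\tau)-\bar M(\tau)|+|M'(\tau)-\bar M(\tau)|\big).
\]
Apply \eqref{eq:covered} to both sums, and then Jensen's inequality. The three mixtures are i.i.d.\ and independent of the pools, so
\[
\Theta^2\le16D_0\,\E\,\hel^2(M^\psi,M'^\psi),\qquad\psi\sim\rho.
\]
Finally, $D_0\le72L^3\big(768H^4L^4(J+1)^2SA\big)^L\kappa^{L-1}$, so $16D_0\le D$ for a large enough $c$. \qed

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:adaptive}}\label{app:regret}

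\begin{lemma}\label{lem:feasible}
For every fully supported $q$ and every $\eta>0$, some finitely supported distribution over moves satisfies \eqref{eq:exo}.
\end{lemma}
\begin{proof}
As the distribution over moves varies, the left sides of \eqref{eq:exo} form a convex subset of $\R^{\Phi\times[L]}$. By the separating hyperplane theorem, it suffices to show that for each distribution $\nu$ on $\Phi\times[L]$, their $\nu$-average can be made smaller than $1+9\eta^2D$.

Let $M_\phi$ be the mixture of the kernels of $\phi$ with weights $\nu(l\mid\phi)$. Let $\phi,\phi'$ be independent draws from the marginal $\nu_\Phi$, and let $\Theta=\E\|M_\phi^{\pi_\phi}-M_{\phi'}^{\pi_\phi}\|_1$. Take $\pi=\pi_{\phi'}$. By exchanging $\phi$ and $\phi'$ in the subtracted value, the first term of \eqref{eq:exo} averages to at most $\eta\Theta$.

Draw $\psi$ from the distribution that Proposition~\ref{prop:splice} gives for the pairs $(M_\phi,\pi_\phi)$. For fixed $\psi$, let $\mathsf J(\phi,\tau)=\nu_\Phi(\phi)M_\phi^\psi(\tau)$, and let $\tilde M$ be its marginal on trajectories. Take $Q(\cdot\mid\tau)=(1-\delta)\mathsf J(\cdot\mid\tau)+\delta q$, or $Q(\cdot\mid\tau)=q$ if $\tilde M(\tau)=0$. Writing $z_\psi=\hel(\mathsf J,q\otimes\tilde M)$, the second term averages to at most
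\[
(1-\delta)^{-1/2}\sum_{\phi,\tau}\sqrt{\mathsf J(\phi,\tau)\,q(\phi)\tilde M(\tau)}=(1-\delta)^{-1/2}\big(1-z_\psi^2/2\big).
\]
Data processing gives $\hel(\nu_\Phi,q)\le z_\psi$. By the triangle inequality,
\[
\E_\phi\hel^2(M^\psi_\phi,\tilde M)=\hel^2(\mathsf J,\nu_\Phi\otimes\tilde M)\le4z_\psi^2,
\qquad\text{and so}\qquad
\E_{\phi,\phi'}\hel^2(M_\phi^\psi,M_{\phi'}^\psi)\le16z_\psi^2.
\]
Proposition~\ref{prop:splice} now gives $\E z_\psi^2\ge\Theta^2/(16D)$. As $\delta\to0$, our bound on the total average tends to at most $1+\eta\Theta-\Theta^2/(32D)\le1+8\eta^2D$.
\end{proof}

Consider the following game of $n\le T$ rounds with $L$ fixed unknown kernels. In round $i$, an adversary picks a probability vector $w_i$ on $[L]$, depending arbitrarily on earlier rounds. The learner draws a move $(\pi_i,\psi_i,Q_i)$ from a distribution satisfying \eqref{eq:exo} for $q_i$, where $q_1$ is uniform. With probability $\gamma$ it observes $\tau\sim\sum_lw_{i,l}p_l^{\psi_i}$ and sets $q_{i+1}=Q_i(\cdot\mid\tau)$. Otherwise $q_{i+1}=q_i$.

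\begin{lemma}\label{lem:game}
With $\eta=\sqrt{\Lambda/(\gamma Dn)}$,
\[
\E\max_{\pi\in\Pi}\sum_{i=1}^n\sum_lw_{i,l}\big(V_l(\pi)-V_l(\pi_i)\big)\le cH\sqrt{D\Lambda n/\gamma}.
\]
\end{lemma}
\begin{proof}
Round the kernels to the grid defining $\Phi$. This changes the law of each trajectory by at most $T^{-2}$ in total variation, and the law of the whole game by at most $1/T$. So the expected regret changes by $O(H)$. We may thus assume that the set $\Phi^*\subseteq\Phi$ of mixtures with the true kernels is nonempty. Rounding the average of the $w_i$ shows that restricting the maximum to $\{\pi_\phi:\phi\in\Phi^*\}$ costs another $O(H)$.

Let $\E_i$ denote expectation given the past and $w_i$. For $\phi\in\Phi^*$, put
\[
\delta_i(\phi)=\frac1H\sum_lw_{i,l}\big(V_l(\pi_\phi)-\E_iV_l(\pi_i)\big).
\]
Averaging \eqref{eq:exo} over $l\sim w_i$ gives
\[
\E_i\sqrt{q_i(\phi)/q_{i+1}(\phi)}\le1+\gamma\big(9\eta^2D-\eta\delta_i(\phi)\big)\le\exp\big(9\gamma\eta^2D-\gamma\eta\delta_i(\phi)\big).
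\]
Iterating, $\sqrt{q_1(\phi)/q_{n+1}(\phi)}\exp\big(\gamma\eta\sum_i\delta_i(\phi)-9\gamma\eta^2Dn\big)$ has mean at most $1$. The square root is at least $|\Phi|^{-1/2}$. Summing over $\phi\in\Phi^*$ and applying Jensen's inequality,
\[
\E\max_{\phi\in\Phi^*}\sum_i\delta_i(\phi)\le9\eta Dn+\frac{3\Lambda}{2\gamma\eta}\le11\sqrt{D\Lambda n/\gamma}.
\]
The learner's term does not depend on $\phi$, so replacing $\E_iV_l(\pi_i)$ by $V_l(\pi_i)$ leaves the expectation unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T<8mD\Lambda$, the claim follows from $\PR(T)\le HT$. Otherwise $\ell\ge m$ and $1\le n\le T/\ell$. Call the last $\ell$ episodes of a block its core, and let $w_i$ be the empirical distribution of types in the core of block $i$. The test episode is uniform in the core, and $\psi_i$ has been played $m$ times in a row at that point. So the algorithm plays the game of Lemma~\ref{lem:game} with $\gamma=1$.

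A block has $m-1$ episodes outside its core. In all but at most $2m-1$ core episodes, the last $m$ policies equal $\pi_i$ and the learner's value is $V_{l_t}(\pi_i)$. Fewer than $2\ell$ episodes are left over at the end. Hence
\[
\E\,\PR(T)\le cH\big(\ell\sqrt{D\Lambda n}+mn+\ell\big)\le cH\big(\sqrt{D\Lambda T\ell}+mT/\ell\big).
\]
The choice of $\ell$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We may assume $T\ge D\Lambda$. Let each episode be one round, and set $\gamma=(D\Lambda/T)^{1/3}$. With probability $\gamma$ play $\psi_i$ and update, and otherwise play $\pi_i$. Apply Lemma~\ref{lem:game} with $w_i$ the point mass at $l_i$. The expected regret is at most $\gamma HT+cH\sqrt{D\Lambda T/\gamma}$, which is the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

A $(k,d)$-local type induces a policy-dependent kernel $p_l(o\mid x;\pi)$, computed at each node $x$ by its decision tree. Let $p_l(\sigma;\pi)$ be the product of these probabilities along a path $\sigma$. Mixtures and their laws $M^\pi$ are defined as before. Let $\Phi$ consist of all such mixtures whose weights and leaf distributions lie on the same grid as before. Counting trees and leaves gives
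\[
\log|\Phi|\le\Lambda:=c\,kLHS^2BA^k\log(2HSBLT).
\]
The arguments of Appendix~\ref{app:regret} use consistency only through Proposition~\ref{prop:splice}. It therefore suffices to prove that proposition for these mixtures, with $D=(2HSABL)^{cL^2k(d+1)}$. The new difficulty is that splicing changes entries that earlier steps read. We deal with this by recording those entries at every cut.

\paragraph{Marks.} Fix $M,M',\bar M$ and $\pi$. For $\tau$ following $\pi$ and $i\in[H+1]$, the \emph{window} at $i$ is $\tau[\max\{1,i-d\},i]$. Let $F_i$ be the set of entries of $\pi$ that the types of $M$ and $M'$ read at the nodes of this window, including $x_i$ if $i\le H$. Define $\bar F_i$ in the same way from $\bar M$. The \emph{mark} at $i$ is
\[
z_i=\big(\text{window},\ \pi|_{F_i},\ \pi|_{\bar F_i}\big).
\]
A policy \emph{respects} a mark if it agrees with both restrictions. At the nodes of the window, every type of the three mixtures then reads that policy exactly as it reads $\pi$. All marks lie in a fixed set of size at most $(2HSAB)^{cLk(d+1)}$.

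\paragraph{Surrogate routes.} Pools are now indexed by pairs of marks $(z,z')$ in layers $i<j$. Each holds $K=2H^2L$ Markov policies, which respect both marks whenever the pair can occur. For such a policy $u$, let $u[z,z']$ be the set of paths between the end nodes of the two windows that follow $u$ and coincide with the window of $z'$ wherever they overlap it in time. A set $I\subseteq u[z,z']$ carries the vectors $\sum_{\sigma\in I}p(\sigma;u)$ and $\sum_{\sigma\in I}\bar p(\sigma;u)$. An edge $e$ carries $p(e;\pi)$ and $\bar p(e;\pi)$.

Define spanners, probes, covering and $R_{ij}$ as in Step 1 of Appendix~\ref{app:splice}, with $J=0$ and with $\pi[z_i,z_j]$ in place of $u[y]$. Call $\tau$ covered if the pool of $(z_i,z_j)$ covers $\pi$ for all $i<j$. We label each edge symbol with the mark at its end. Inequality \eqref{eq:sum1} and Lemma~\ref{lem:peel} hold as before. Under the fixed policy $\pi$, each type still defines a distribution on continuations. So the first bound on $\beta$ in Step 2 gives
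\begin{equation}\label{eq:localwords}
\sum_{\tau\text{ covered}}|M^\pi(\tau)-\bar M^\pi(\tau)|\le2L\cdot4^L\sum_E|\Delta(E)|,
\end{equation}
where $E$ ranges over the words of at most $L$ pieces that arise from covered trajectories.

\paragraph{Each word is an event of a test.} Let $E$ arise from $\tau$. Define a Markov policy $\psi$ in three parts.
\begin{itemize}
\item On the layers $i,\dots,j-1$ of a probe from $z_i$ to $z_j$, it equals the pool policy $u$ of that probe.
\item On the layer $j$ of an edge, it agrees with $z_j$ and takes a default action elsewhere.
\item After the end of the word, it agrees with the last mark and takes a default action elsewhere.
\end{itemize}
Thus every part agrees, on its own layers, with the mark at which it starts.

We claim that under $\psi$, each step of each history in $E$ has the probability used to define the vectors of its symbol. Consider first a step $h<j-d$ inside a probe from $z_i$ to $z_j$. It reads only layers in $[i,j)$, where $\psi=u$, so the claim holds.

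Any other step $h$ takes place at the node $x_h$ of $\tau$, and its symbol assigns it the same probability as $\pi$ does. For an edge this is the definition. For a probe it holds because $u$ respects $z_j$. It remains to check that $\psi$ agrees with $\pi$ on every entry of $\pi$ read at $x_h$. Such an entry lies in a layer $h'\in[h,h+d]$. If $h'$ belongs to the same part as $h$, the entry is recorded in $z_j$, with which that part agrees. Otherwise $h'$ belongs to a later part starting at some $i'$ with $h<i'\le h'\le h+d$. Then $x_h$ is in the window at $i'$, so the entry is recorded in $z_{i'}$, with which that part agrees. This proves the claim.

It follows that $\Delta(E)$ is the difference between the probabilities of one event under $M^\psi$ and $\bar M^\psi$. Hence $|\Delta(E)|\le\hel(M^\psi,\bar M^\psi)$. The policy $\psi$ is determined by at most $3L$ marks and $L$ pool slots. Take all such lists as tests, assigning an arbitrary policy to any list that is not well formed. The tests depend only on the pools, their number is at most $(2HSABL)^{cL^2k(d+1)}$, and each receives at most $(LSB)^L$ words. By the Cauchy--Schwarz inequality, \eqref{eq:localwords} yields \eqref{eq:covered} with $D_0=(2HSABL)^{cL^2k(d+1)}$. The marks record the entries read by both $M$ and $M'$, so the same bound holds for $M'$ with the same covered set.

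\paragraph{Choosing the pools.} Define $\mu$ as in Step 4. For marks $z,z'$ in layers $i<j$, condition $\mu$ on two events: the first two components of $z_i,z_j$ equal those of $z,z'$, and $\pi$ agrees with the third components of $z,z'$. Neither event involves $\bar M$. Fill the pool of $(z,z')$ with $K$ independent draws from the conditional law of $\pi$, or arbitrarily if the condition has probability zero.

Now fix $\bar M$ and a value $(z,z')$ that $(z_i,z_j)$ takes with positive probability. Given the windows, a policy produces the third components of $z,z'$ if and only if it agrees with them, because a decision tree follows the same branch on all policies that agree on the entries it reads. So, given $(z_i,z_j)=(z,z')$, the policy $\pi$ has the same law as the members of that pool. Lemma~\ref{lem:cover} shows again that $\tau$ is covered with probability at least $\frac12$. The last part of Step 4 then proves the splicing inequality with $D=16D_0$, and the proof of Theorem~\ref{thm:upper} gives the stated bound. \qed

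\end{document}
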